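# Weak-to-Strong Generalization for Arbitrary Spectra: Bias and Variance with Sharp Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak-to-strong (W2S) finetuning, a student learns from $N$ pseudo-labels produced by a teacher that has seen $n$ noisy labels. Dong et al. (2025) computed the variance of this procedure, and bounded its bias, for ridgeless regression over exactly low-rank Gaussian features. We determine both the variance and the bias for arbitrary, possibly non-commuting, feature covariances and arbitrary nonnegative ridge penalties, on both sides of the interpolation threshold. For Gaussian features the relative error is at most $C/\min\{n-d_w,N-d_s\}$, where $d_w,d_s$ are effective dimensions and $C$ is an absolute constant. The order of this error is sharp, and the only hypothesis is that the denominator exceeds $C$. The same formulas hold, with vanishing relative error, for a class of non-Gaussian features. As consequences, we show that $d_s/N$ is the best factor by which a student can reduce its teacher's risk, and that feature discrepancy alone can improve the scaling exponent beyond that of either model optimally tuned on the true labels.

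## 1 Introduction

A pretrained model finetuned on the predictions of a weaker model often ends up more accurate than its supervisor (Burns et al., 2024). Dong et al. (2025) explain this through the geometry of the two feature spaces. Suppose the teacher and student features are Gaussian, with ranks $d_w,d_s$ and overlap $d_{s\wedge w}$. Their main theorem gives the variance of ridgeless W2S finetuning (FT), measured on the pseudo-labeled inputs, as
$$\frac{\sigma^2}{n-d_w-1}\Big(d_{s\wedge w}+\frac{d_s}{N}(d_w-d_{s\wedge w})\Big).\tag{1}$$

Formula (1) needs the ranks to be smaller than the sample sizes, whereas real features have decaying spectra of full rank. For that case Dong et al. give an upper bound of order $n^{-1/3}$, whose variance term diverges as the penalties vanish. In both cases the bias is only bounded from above. They leave open the gain of W2S in bias and a common treatment of the bias- and variance-dominated regimes. This leads to two questions:

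> *What replaces (1) for general spectra and penalties, and what is the matching bias?*
>
> *Does the answer remain accurate however small the risk is?*

We answer both by replacing the projections onto the feature subspaces with soft projections $M_w,M_s$. Put $d_w=\operatorname{tr}M_w^2$ and $d_s=\operatorname{tr}M_s^2$. On fresh test points, the W2S variance is
$$\frac{\sigma^2}{n-d_w}\Bigg(\underbrace{\|M_sM_w\|_F^2}_{\text{inherited}}+\underbrace{\frac{\operatorname{tr}\big((d_sI+M_s^2)(I-M_s)^2M_w^2\big)}{N-d_s}}_{\text{reduced by discrepancy}}\Bigg)$$
up to a relative error $O(1/\min\{n-d_w,N-d_s\})$. An explicit formula for the bias has the same accuracy.

Relative error is delicate here because the student can remove almost all of the teacher's error. An accurate formula for the teacher's total risk therefore says little about the student. We instead determine the teacher's mean squared error in every direction and about every center.

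Our contributions are the following.

- We characterize the W2S variance and bias for Gaussian features, with no condition on the spectra, eigenvectors, target or ambient dimension (Theorem 1). In the setting of (1) we also obtain the bias exactly (Proposition 2).
- We show that the formulas, including their leading constants, extend beyond Gaussian features (Theorem 2).
- We derive a tight limit on the W2S gain and a polynomial gain caused by discrepancy (Section 3.2).

### 1.1 Related works

**Risk formulas for W2S.** Apart from Dong et al. (2025), the closest work is D. Wu et al. (2026). It gives a dimension-free deterministic equivalent for two-stage ridge regression in which both models draw random features from one kernel. Its general guarantee (Theorem 2 there) requires lower bounds on the penalties and is additive, with an error bound of order at least $\|f_*\|_{L^2}^2/\sqrt n$. Ours is multiplicative and allows zero penalties and unrelated covariances. Their result also handles the randomness of the feature weights and holds with high probability, which we do not address.

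Precise analyses of other two-stage linear models appear in Ildiz et al. (2025), Moniri and Hassani (2025), and Zeinalpour and Najafi (2026). Liu et al. (2026) extend (1) asymptotically to spurious correlations. Oliveira and Paquette (2026) derive equivalents for population-trained random feature networks and assume their relative accuracy.

**Error filtering by the student.** The idea that a student keeps only the teacher errors it can represent underlies Charikar et al. (2024), Xue et al. (2025), and Li and Cai (2026). W. Wu et al. (2026) use a spectrally weighted overlap for iteratively trained linear models with different representations.

**Single-stage ridge regression.** The effective penalty $\kappa$ and the factor $1/(n-\operatorname{tr}M^2)$ below are standard (Hastie et al., 2022), also under distribution shift (Patil et al., 2024). Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) prove dimension-free multiplicative guarantees, with errors that depend on further spectral and regularization parameters. Proposition 1(a) removes this dependence for the expected Gaussian risk and holds direction by direction.

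Our proof borrows three ideas: removing one feature at a time (Bartlett et al., 2020; Dereziński and Rebrova, 2024), Gaussian pseudoinverse estimates (Halko et al., 2011), and fluctuation averaging (Erdős et al., 2013). The non-Gaussian argument uses the classical leave-one-sample-out method.

### 1.2 Notations

We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A^2=v^\top Av$. The relation $x=(1\pm\epsilon)y$ means $(1-\epsilon)y\le x\le(1+\epsilon)y$, in the positive semidefinite order for matrices. Constants $C$, and those in $O(\cdot)$, $\lesssim$ and $\asymp$, are absolute unless stated otherwise.

## 2 Problem setup

We use the feature model of Dong et al. (2025). Let $\gamma(x)\in\mathbb R^d$ be centered with identity covariance. The features and labels are
$$\phi_w(x)=\Sigma_w^{1/2}\gamma(x),\qquad \phi_s(x)=\Sigma_s^{1/2}\gamma(x),\qquad y=f_*(x)+z,\qquad f_*(x)=\beta^\top\gamma(x),$$
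where $z\sim\mathcal N(0,\sigma^2)$ is independent of $x$. The matrices $\Sigma_w,\Sigma_s\succeq0$ and the vector $\beta$ are arbitrary. *Gaussian features* means $\gamma\sim\mathcal N(0,I)$.

### 2.1 Measures for model capacity

The directions a model can learn depend on its spectrum, its penalty and its sample size.

**Definition 1 (Soft projection).** Fix a covariance $\Sigma$, a penalty $\alpha\ge0$ and a sample size $n$. If $\alpha>0$ or $\operatorname{rank}\Sigma>n$, let $\kappa>0$ be the unique solution of
$$n=n\alpha/\kappa+\operatorname{tr}M,\qquad M=\Sigma(\Sigma+\kappa I)^{-1}.$$
Otherwise let $\kappa=0$, and let $M$ be the orthogonal projection onto the range of $\Sigma$. Put $\Delta=n-\operatorname{tr}M^2$. When $\Delta>0$, define
$$F=M+\frac1\Delta M(I-M)(\mu I-M),\qquad \mu=\frac{\operatorname{tr}(M^2(I-M))}{\Delta}\in[0,1].$$

The matrix $F$ is a small finite-sample correction of $M$. Subscripts $w$ and $s$ refer to the triples $(\Sigma_w,\alpha_w,n)$ and $(\Sigma_s,\alpha_s,N)$.

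**Definition 2 (Dimensions and approximation errors).** For $a\in\{w,s\}$, let $d_a=\operatorname{tr}M_a^2$ and $\rho_a=\|(I-M_a)\beta\|^2$. Thus $\Delta_w=n-d_w$ and $\Delta_s=N-d_s$. Let
$$d_{s\wedge w}=\|M_sM_w\|_F^2,\qquad Q=\frac{(d_sI+M_s^2)(I-M_s)^2}{\Delta_s},\qquad d_{\rm w2s}=d_{s\wedge w}+\operatorname{tr}(QM_w^2).$$

When $\kappa_w=\kappa_s=0$, the quantities $d_a$, $\rho_a$ and $d_{s\wedge w}$ are those of Dong et al.

### 2.2 W2S and supervised finetuning

Given a feature matrix $\Phi$ with $n$ rows and labels $y$, ridge FT minimizes $\frac1n\|\Phi\theta-y\|^2+\alpha\|\theta\|^2$. For $\alpha=0$ it takes the minimizer of least norm. We consider three models.

- The **weak teacher** $f_w$ fits $\phi_w$ to $n$ i.i.d. labeled samples with penalty $\alpha_w$.
- The **W2S model** $f_{\rm w2s}$ fits $\phi_s$, with penalty $\alpha_s$, to $N$ fresh i.i.d. inputs labeled by $f_w$.
- The **strong baseline** $f_s$ fits $\phi_s$ to the $n$ labeled samples with a penalty of its own.

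### 2.3 Metrics for W2S performance

The excess risk is $\mathbf{ER}(f)=\mathbb E(f(x)-f_*(x))^2$, averaged over the training data and a fresh $x$. Since the estimators are linear in the labels, conditioning on the inputs gives $\mathbf{ER}=\mathbf{Var}+\mathbf{Bias}$. Here $\mathbf{Var}$ is the risk with $\beta=0$, and $\mathbf{Bias}$ is the risk with $\sigma=0$. We write $\mathbf{ER}_{\rm in}$ for the risk on the $N$ pseudo-labeled inputs, which is the one used in (1).

Relative performance is measured by $\mathbf{ER}(f_{\rm w2s})/\mathbf{ER}(f_w)$ and by the outperforming ratio $\mathbf{OPR}=\mathbf{ER}(f_s)/\mathbf{ER}(f_{\rm w2s})$ of Dong et al.

## 3 Main results

Section 3.1 gives the risk formulas, and Section 3.2 applies them. All proofs are in Appendix A.

### 3.1 Generalization errors

Define
$$\mathsf V=\frac{\sigma^2d_{\rm w2s}}{\Delta_w},\qquad \mathsf B=\|F_sF_w\beta-\beta\|^2+\|F_w\beta\|_Q^2+\frac{\rho_wd_{\rm w2s}+\|M_w(I-M_w)\beta\|^2_{M_s^2+Q}}{\Delta_w}.$$

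**Theorem 1 (W2S model).** *There is an absolute constant $C$ with the following property. For Gaussian features and any $d,\Sigma_w,\Sigma_s,\beta,\sigma,\alpha_w,\alpha_s,n,N$ such that $\Delta_*=\min\{\Delta_w,\Delta_s\}\ge C$,*
$$\mathbf{Var}(f_{\rm w2s})=\Big(1\pm\frac C{\Delta_*}\Big)\mathsf V,\qquad \mathbf{Bias}(f_{\rm w2s})=\Big(1\pm\frac C{\Delta_*}\Big)\mathsf B.$$
*If $F_w,F_s$ are replaced by $M_w,M_s$ in $\mathsf B$, the bias formula holds with relative error $C/\sqrt{\Delta_*}$.*

**Remark 1 (Sharpness).** Take $\kappa_w=\kappa_s=0$, $M_w=M_s\ne0$ and $\sigma>0$. The student then copies the teacher. Its variance is $\mathsf V\cdot\Delta_w/(\Delta_w-1)$ for $\Delta_w>1$, and infinite otherwise. So the error order is attained, and a lower bound on $\Delta_*$ is necessary.

The hypothesis excludes little. For $\Sigma=I_d$ and $\alpha=0$, we have $\Delta=n-d$ if $d\le n$ and $\Delta=n(d-n)/d$ if $d>n$. For large $n$, only a window of constant width around $n=d$ is left out.

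**Remark 2 (The earlier ridge bound).** Since $\kappa\ge\alpha$, we have $M^2\preceq\Sigma/(4\alpha)$. Hence $d_{s\wedge w}\le\operatorname{tr}(\Sigma_s\Sigma_w)/(16\alpha_s\alpha_w)$, which is the leading coefficient in the ridge variance bound of Dong et al. That coefficient diverges as the penalties vanish, while $d_{s\wedge w}\le\min\{d_s,d_w\}$ always.

For non-Gaussian features, Dong et al. state a low-rank variance bound up to constants under sub-Gaussianity and a small-ball condition. We keep the small-ball condition and strengthen sub-Gaussianity to concentration of quadratic forms, as in D. Wu et al. (2026).

**Assumption 1 (Non-Gaussian features).** There are $L\ge1$ and $\nu\in(0,1]$ such that, for all unit vectors $v$, matrices $A$, $t>0$ and $p\ge1$,
$$\Pr[|v^\top\gamma|\le t]\le(Lt)^\nu,\qquad \|\gamma^\top A\gamma-\operatorname{tr}A\|_{L^p}\le Lp\|A\|_F.$$

**Theorem 2 (Universality).** *Under Assumption 1 there is $C=C(L,\nu)$ with the following property. If $\operatorname{tr}M_w\le\nu n/24$, $\operatorname{tr}M_s\le\nu N/24$ and $d_*=\min\{d_s,d_{\rm w2s}\}\ge C$, then*
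$$\mathbf{Var}(f_{\rm w2s})=(1\pm Cd_*^{-1/2})\mathsf V,\qquad \mathbf{Bias}(f_{\rm w2s})=(1\pm Cd_*^{-1/2})\mathsf B.$$

Both theorems follow from a statement about one stage of FT. With $A=I$ and $c=g=\beta$, it also gives the risks of $f_w$ and $f_s$.

**Proposition 1 (One stage of FT).** *Let $\hat g^\top\gamma$ be the ridge predictor for $(\Sigma,\alpha,n)$ trained on labels $g^\top\gamma+z$. Put $\tau^2=\sigma^2+\|(I-M)g\|^2$. For a deterministic matrix $A$ and vector $c$, let*
$$\mathcal R=\|AFg-c\|^2+\frac{\tau^2\|AM\|_F^2+\|AM(I-M)g\|^2}{\Delta}.$$

*(a) For Gaussian features and $\Delta\ge C$, we have $\mathbb E\|A\hat g-c\|^2=(1\pm C/\Delta)\mathcal R$.*

*(b) Under Assumption 1, if $\operatorname{tr}M\le\nu n/24$, $\|A\|\le2$ and $D=\|AM\|_F^2\ge C$, then $\mathbb E\|A\hat g-c\|^2=(1\pm C/\sqrt D)\mathcal R$. Here $C=C(L,\nu)$.*

In the setting of (1), an elementary Wishart calculation gives the whole risk exactly.

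**Proposition 2 (Low-rank features).** *Consider Gaussian features with $\kappa_w=\kappa_s=0$, $n>d_w+1$ and $N>d_s+1$. Put $\beta_\perp=(I-M_w)\beta$, $\omega=d_s/(N-d_s-1)$, $\omega'=d_s/N$ and $\chi=(\sigma^2+\rho_w)/(n-d_w-1)$. Then*
$$\mathbf{ER}(f_{\rm w2s})=\rho_s+\|M_s\beta_\perp\|^2+\omega\|(I-M_s)M_w\beta\|^2+\chi\big(d_{s\wedge w}+\omega(d_w-d_{s\wedge w})\big),$$
$$\mathbf{ER}_{\rm in}(f_{\rm w2s})=(1-\omega')\rho_s+\|M_s\beta_\perp\|^2+\omega'\|(I-M_s)\beta_\perp\|^2+\chi\big(d_{s\wedge w}+\omega'(d_w-d_{s\wedge w})\big).$$

**W2S in variance.** The $\sigma^2$ term of the last line is (1). In general, the student multiplies the teacher's variance by $d_{\rm w2s}/d_w$, up to the errors above.

**W2S in bias.** The first term of $\mathsf B$ is the signal lost by the two soft projections. The second is the student's sampling error. The third shows that the teacher's approximation error acts as additional label noise, which discrepancy reduces in the same way.

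If $\rho_s=0$ in Proposition 2, subtracting from $\mathbf{ER}(f_w)=\rho_w+\chi d_w$ gives
$$\mathbf{ER}(f_w)-\mathbf{ER}(f_{\rm w2s})=(1-\omega)\Big(\|(I-M_s)\beta_\perp\|^2+\chi(d_w-d_{s\wedge w})\Big).$$
This is a finite-sample form of the gain–misfit relation of Charikar et al. (2024). On fresh inputs a gain requires $N>2d_s+1$, about twice the in-sample threshold.

### 3.2 W2S performance: a case study

The factor $d_s/N$ in (1) turns out to be a general limit, for bias as well as variance.

**Corollary 1 (Limit of W2S).** *For Gaussian features with $\Delta_s\ge C$, and for every teacher and target,*
$$\mathbf{ER}(f_{\rm w2s})\ge\Big(1-\frac C{\Delta_s}\Big)\frac{d_s}N\,\mathbf{ER}(f_w).$$
*The ratio $d_s/N$ is attained exactly when $\Sigma_s=I_d$, $d>N$, $\alpha_s=0$ and $\beta=0$.*

For example, consider an interpolating student with eigenvalues $k^{-a}$, where $a>1$. From $N=\operatorname{tr}M_s\lesssim\kappa_s^{-1/a}$ we get $\kappa_s\lesssim N^{-a}$, and hence $d_s\gtrsim N$, with constants depending on $a$. When $\Delta_s$ is large, such a student gains at most a constant factor, whatever the teacher's features are. A regularized student can gain much more.

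**Corollary 2 (Discrepancy improves the exponent).** *Fix $1<a<b$ and $\sigma=1$. Let $\Lambda_a=\operatorname{diag}(k^{-a})_{k\le m}$ with $m\ge2n$, and define $\Lambda_b$ likewise. Take Gaussian features with*
$$\Sigma_w=\Lambda_b\oplus\Lambda_a\oplus0,\qquad \Sigma_s=\Lambda_b\oplus0\oplus\Lambda_a,\qquad \beta=(k^{-(b+1)/2})_{k\le m}\oplus0\oplus0.$$
*For large $n$, with constants depending only on $a$ and $b$:*

*(a) For every choice of penalty, $\mathbf{ER}(f_w),\mathbf{ER}(f_s)\gtrsim n^{-a/(a+1)}$.*

*(b) For $\alpha_w=\alpha_s=n^{-b/(b+1)}$ and $N\ge n^2$, we have $\mathbf{ER}(f_{\rm w2s})\lesssim n^{-b/(b+1)}$.*

Thus $\mathbf{OPR}$ grows polynomially even against an optimally tuned baseline. The two models have the same spectrum and the same alignment with the target, so the gain comes from discrepancy alone. Both rates are $o(n^{-1/2})$, so an additive error of order $n^{-1/2}$ could not distinguish them.

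## 4 Limitations and future directions

For Gaussian features, Theorem 1 determines the expected W2S risk in every regime with $\Delta_*$ large. We have not optimized its constant, and we report no experiments. Theorem 2 has a larger error, excludes interpolation, and assumes more than sub-Gaussianity. Extending it up to the interpolation threshold is open. Other natural directions are high-probability versions, targets that are nonlinear in $\gamma$, and FT outside the kernel regime.

## References

- P. Bartlett, P. Long, G. Lugosi, A. Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- C. Burns et al. (2024). Weak-to-strong generalization: eliciting strong capabilities with weak supervision. *ICML*.
- M. Charikar, C. Pabbaraju, K. Shiragur (2024). Quantifying the gain in weak-to-strong generalization. *NeurIPS*.
- C. Cheng, A. Montanari (2024). Dimension free ridge regression. *Ann. Statist.*
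- M. Dereziński, E. Rebrova (2024). Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.
- Y. Dong, Y. Li, Y. Li, J. D. Lee, Q. Lei (2025). Discrepancies are virtue: weak-to-strong generalization through lens of intrinsic dimension. arXiv:2502.05075.
- L. Erdős, A. Knowles, H.-T. Yau, J. Yin (2013). The local semicircle law for a general class of random matrices. *Electron. J. Probab.*
- N. Halko, P.-G. Martinsson, J. Tropp (2011). Finding structure with randomness. *SIAM Review*.
- T. Hastie, A. Montanari, S. Rosset, R. Tibshirani (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*
- M. E. Ildiz, H. A. Gozeten, E. O. Taga, M. Mondelli, S. Oymak (2025). High-dimensional analysis of knowledge distillation. arXiv:2410.18837.
- R. Li, X. Cai (2026). Accuracy is not value: choosing weak supervisors by what the student inherits. arXiv:2611.08959.
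- C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*.
- C. Liu, Y. Dong, Q. Lei (2026). Does weak-to-strong generalization happen under spurious correlations? arXiv:2509.24005.
- T. Misiakiewicz, B. Saeed (2024). A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
- B. Moniri, H. Hassani (2025). On the mechanisms of weak-to-strong generalization. arXiv:2505.18346.
- J. Mourtada (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*
- D. Oliveira, E. Paquette (2026). Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044.
- P. Patil, J.-H. Du, R. Tibshirani (2024). Optimal ridge regularization for out-of-distribution prediction. arXiv:2404.01233.
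- D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli (2026). Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.
- W. Wu, F. Zhang, H. Zhang, C. Fang (2026). What makes a strong model? arXiv:2606.01292.
- Y. Xue, J. Li, B. Mirzasoleiman (2025). Representations shape weak-to-strong generalization. *ICML*.
- M. Zeinalpour, A. Najafi (2026). An active-bottleneck mechanism for weak-to-strong generalization. arXiv:2609.33835.

## Appendix A. Proofs in Section 3

**Moment notation.** We write $Y=O_*(b)$ if, for every $p\ge1$, there is $C_p$ such that $(\mathbb E\|Y\|^p)^{1/p}\le C_pb$ whenever $\Delta\ge C_p$. The constants are uniform over all indices and problem parameters, except that in A.4 they may depend on $L,\nu$. Such bounds can be multiplied (Hölder), summed with deterministic weights (Minkowski), and conditioned (Jensen). Each final estimate uses only finitely many $p$.

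**Removing the noise.** In proving Proposition 1 we may assume $\sigma=0$. To see this, append $z/\sigma$ to $\gamma$, a zero eigenvalue to $\Sigma$, the entry $\sigma$ to $g$, and a zero column to $A$. This changes none of $\Delta$, $\tau$, $\mathcal R$ and $A\hat g$. The labels are then $\Gamma g$, where $\Gamma\in\mathbb R^{n\times d}$ has rows $\gamma(x_j)^\top$.

**Removing the correction.** By Definition 1, $\|A(F-M)g\|\le\tau\|AM\|/\Delta\le\sqrt{\mathcal R/\Delta}$. Therefore
$$\text{replacing }F\text{ by }M\text{ multiplies }\mathcal R\text{ by }1+O(\Delta^{-1/2}).\tag{2}$$

### A.1 Proof of Theorems 1 and 2

Write $f_w=g_w^\top\gamma$ and $f_{\rm w2s}=g_s^\top\gamma$. Let $\epsilon=C/\Delta_*$ for Theorem 1 and $\epsilon=Cd_*^{-1/2}$ for Theorem 2.

Condition on $g_w$. Apply Proposition 1 to the student with no noise, $g=g_w$, $A=I$ and $c=\beta$. In part (b), this choice has $D=d_s$. We obtain
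$$\mathbb E\big[\|g_s-\beta\|^2\mid g_w\big]=(1\pm\epsilon)\big(\|F_sg_w-\beta\|^2+\|g_w\|_Q^2\big)=(1\pm\epsilon)\|A'g_w-c'\|^2,$$
where
$$A'=\begin{bmatrix}F_s\\Q^{1/2}\end{bmatrix},\qquad c'=\begin{bmatrix}\beta\\0\end{bmatrix}.$$

Definition 1 gives $F_s^2=(1\pm3/\Delta_s)M_s^2$. Hence
$$A'^\top A'=(1\pm3/\Delta_s)(M_s^2+Q),\qquad \|A'M_w\|_F^2=(1\pm3/\Delta_s)d_{\rm w2s}.$$
Under the hypotheses of Theorem 2, we also have $\Delta_s\ge d_s$ and $\|A'\|^2\le1+(d_s+4)/\Delta_s\le4$.

Now apply Proposition 1 to the teacher with $g=\beta$ and $(A',c')$. This gives $\mathbf{ER}(f_{\rm w2s})=(1+O(\epsilon))(\mathsf V+\mathsf B)$. Setting $\beta=0$ and $\sigma=0$ in turn proves the two formulas. Using (2) at both stages proves the version with $M_w,M_s$. ∎

### A.2 Proof of Proposition 1(a)

Suppose first that $\kappa=0$. The residual $\Gamma(I-M)g\sim\mathcal N(0,\tau^2I)$ is independent of $\Gamma M$. The inverse Wishart mean then gives, for $\Delta>1$,
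$$\mathbb E\hat g=Mg,\qquad \operatorname{Cov}(\hat g)=\frac{\tau^2}{\Delta-1}M.\tag{3}$$
Since $F=M$ and $M(I-M)=0$, the claim follows.

Now let $\kappa>0$. Dividing $\Sigma$ and $\alpha$ by $\kappa$ does not change $\hat g$ or $M$. By rotation invariance we may thus assume $\kappa=1$ and $\Sigma=\operatorname{diag}(s_i)$. Put $\lambda=n\alpha$, $m_i=s_i/(1+s_i)$ and $w_i=m_i(1-m_i)$. Then
$$n=\lambda+\sum_im_i,\qquad \Delta=\lambda+\sum_iw_i.\tag{4}$$

The columns $z_i$ of $\Gamma$ are independent $\mathcal N(0,I_n)$ vectors. For an index set $J$ with $|J|\le2$, let $\Gamma_J$ consist of the columns in $J$, and let $\Sigma_J,M_J$ be the corresponding principal submatrices. Define
$$K_J=\lambda I+\sum_{i\notin J}s_iz_iz_i^\top,\quad R_J=K_J^{-1},\quad t_J=\operatorname{tr}R_J,\quad u_J=\operatorname{tr}R_J^2,\quad T_J=\Gamma_J^\top R_J\Gamma_J.$$
We omit the subscript when $J=\emptyset$, and write $i$ for $\{i\}$. The following lemma, proved in A.3, makes the constants independent of the spectrum.

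**Lemma 1.** *For large $\Delta$, the matrix $K_J$ is almost surely invertible. Moreover:*

*(i) $R_J=O_*(\Delta^{-1})$ and $t_J=O_*(1)$.*

*(ii) $T_J^{-1}=O_*(1)$ for $J\ne\emptyset$.*

Put $W_J=T_J-t_JI$, $X_J=T_J-I$ and $v_i=z_i^\top R_i^2z_i$. We use three facts:

- By Lemma 1, $\operatorname{tr}R_J^k=O_*(\Delta^{1-k})$ for $1\le k\le4$.
- The matrix $R_J-R$ has rank at most two and lies between $0$ and $R_J$.
- A centered Gaussian quadratic form with matrix $B$ has $L^p$ norm at most $C_p\|B\|_F$.

Since $R_J$ is independent of $\Gamma_J$, these give
$$t_J-t=O_*(\Delta^{-1}),\quad u_J-u=O_*(\Delta^{-2}),\quad W_J=O_*(\Delta^{-1/2}),\quad v_i-u_i=O_*(\Delta^{-3/2}).\tag{5}$$

**Exact identities.** Define the symmetric matrix
$$\mathcal E=(I+\Sigma)\big(\Gamma^\top R\Gamma-(I+\Sigma)^{-1}\big)(I+\Sigma).$$
Then
$$\hat g=\Sigma\Gamma^\top R\Gamma g=Mg+M\mathcal E(I-M)g.\tag{6}$$
Woodbury's identity gives $R\Gamma_J=R_J\Gamma_J(I+\Sigma_JT_J)^{-1}$. Also $I+\Sigma_JT_J=(I+\Sigma_J)(I+M_JX_J)$. Together these yield
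$$\mathcal E_{JJ}=X_J(I+M_JX_J)^{-1}.\tag{7}$$

The matrix $I+M_JX_J=I-M_J+M_JT_J$ is $O_*(1)$. Its determinant is a convex combination of $1$, the diagonal entries of $T_J$, and $\det T_J$. It is therefore at least $\min\{1,\lambda_{\min}(T_J)\}^2$. By Lemma 1(ii), $(I+M_JX_J)^{-1}=O_*(1)$. In particular, $h_i=1+m_iX_i$ is positive and $h_i^{\pm1}=O_*(1)$.

Expanding $n=\operatorname{tr}(KR)$ and $t=\operatorname{tr}(KR^2)$, and using (4) and Sherman–Morrison, we obtain
$$\lambda(t-1)+\sum_iw_i\mathcal E_{ii}=0,\qquad t=\lambda u+\sum_i\frac{w_iv_i}{h_i^2},\qquad t_i-t=\frac{m_iv_i}{h_i}.\tag{8}$$

**Step 1: a first bound on $t$.** Substitute $\mathcal E_{ii}=((t-1)+(T_i-t))/h_i$ in the first identity of (8). By (5),
$$(t-1)\Big(\lambda+\sum_i\frac{w_i}{h_i}\Big)=-\sum_i\frac{w_i(T_i-t)}{h_i}=O_*(\Delta^{1/2}).$$
By Cauchy–Schwarz,
$$\Big(\lambda+\sum_iw_i/h_i\Big)^{-1}\le\Delta^{-2}\Big(\lambda+\sum_iw_ih_i\Big)=O_*(\Delta^{-1}).$$
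So $t-1$ and $X_J$ are $O_*(\Delta^{-1/2})$. Now (7) and (8) give
$$\mathcal E_{JJ}=X_J-X_JM_JX_J+O_*(\Delta^{-3/2}),\qquad t_i-t=m_iu_i+O_*(\Delta^{-3/2}).\tag{9}$$

**Step 2: fluctuation averaging.** Let $e=\Delta(t-1)$. By (5) and (9), $\mathcal E_{ii}=t-1+W_i+O_*(\Delta^{-1})$. The first identity of (8) becomes
$$e=-\sum_iw_iW_i+O_*(1).$$
The variable $e_i=\Delta(t_i-m_iu_i-1)$ does not depend on $z_i$, and $e-e_i=O_*(\Delta^{-1/2})$ by (9). Fix an even $p$. Since $W_i$ has mean zero given the other columns, $\mathbb E[W_ie_i^{p-1}]=0$. Hölder's inequality and $\sum_iw_i\le\Delta$ give
$$\mathbb Ee^p=-\sum_iw_i\,\mathbb E\big[W_i(e^{p-1}-e_i^{p-1})\big]+\mathbb E\big[e^{p-1}O_*(1)\big]\le C_p(1+\|e\|_{L^p})^{p-2}+C_p\|e\|_{L^p}^{p-1}.$$
The left side is finite by Step 1, so $\|e\|_{L^p}$ is bounded in terms of $p$ alone. Thus $t_J=1+O_*(\Delta^{-1})$, and (9) becomes
$$\mathcal E_{JJ}=W_J+(t_J-1)I-W_JM_JW_J+O_*(\Delta^{-3/2}).\tag{10}$$

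**Step 3: second moments.** We have $h_i^{-2}=1-2m_iW_i+O_*(\Delta^{-1})$ and $v_i=O_*(\Delta^{-1})$. Also $\mathbb Ev_i=\mathbb Eu_i$ and $\mathbb E[v_iW_i]=2\mathbb E\operatorname{tr}R_i^3=O(\Delta^{-2})$. Hence $\mathbb E[v_i/h_i^2]=\mathbb Eu+O(\Delta^{-2})$. The second identity of (8) gives $\mathbb Et=\Delta\,\mathbb Eu+O(\Delta^{-1})$. Therefore
$$\mathbb Eu_J=\Delta^{-1}+O(\Delta^{-2}).$$

Given $R_J$, the entries of $W_J$ are centered, and Wick's formula gives
$$\mathbb E[(W_J)_{ij}(W_J)_{kl}\mid R_J]=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})u_J.$$
By the same formula, a product of three entries has conditional mean $O(\operatorname{tr}R_J^3)=O_*(\Delta^{-2})$. The cross terms between $W_J$ and $t_J-1$ have mean zero. Multiplying out (10), we conclude that
$$\mathbb E\mathcal E_{ij}^2=\frac{1+\delta_{ij}}\Delta+O(\Delta^{-2})\ \text{ for all }i,j,\qquad \mathbb E[\mathcal E_{ii}\mathcal E_{jj}]=O(\Delta^{-2})\ \text{ for }i\ne j.\tag{11}$$

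**Step 4: first moments.** By (10) and (9),
$$\mathbb E\mathcal E_{ii}=\mathbb E(t_i-1)-2m_i\mathbb Eu_i+O(\Delta^{-3/2})=\mathbb E(t-1)-m_i/\Delta+O(\Delta^{-3/2}).$$
Insert this in the first identity of (8), and recall that $\mu=\sum_iw_im_i/\Delta$. We get $\mathbb E(t-1)=\mu/\Delta+O(\Delta^{-3/2})$. Hence
$$\mathbb E\mathcal E_{ii}=(\mu-m_i)/\Delta+O(\Delta^{-3/2}).\tag{12}$$

**Step 5: from entries to directions.** Both sides of the claim are sums over the rows of $A$. So let $A=a^\top$ be one row and $c$ a scalar. Put
$$x=Ma,\qquad y=(I-M)g,\qquad q=\frac{\|x\|^2\|y\|^2+(x^\top y)^2}{\Delta},$$
so that $\mathcal R=(a^\top Fg-c)^2+q$.

Changing the sign of $z_i$ preserves the law of $\Gamma$ and negates exactly the off-diagonal entries of $\mathcal E$ in row and column $i$. Thus $\mathbb E\mathcal E$ is diagonal, and
$$\mathbb E(x^\top\mathcal Ey)^2=\sum_{i<j}(x_iy_j+x_jy_i)^2\,\mathbb E\mathcal E_{ij}^2+\sum_{i,j}x_iy_ix_jy_j\,\mathbb E[\mathcal E_{ii}\mathcal E_{jj}].$$
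By (11) and $\sum_i|x_iy_i|\le\|x\|\|y\|$, this equals $q+O(q/\Delta)$. By (12), $(\mathbb E\,x^\top\mathcal Ey)^2=O(q/\Delta)$. So (6) and (12) give
$$\operatorname{Var}(a^\top\hat g)=q+O(q/\Delta),\qquad |a^\top(\mathbb E\hat g-Fg)|\le C\Delta^{-3/2}\|x\|\|y\|\le C\sqrt q/\Delta.$$
Since $2|a^\top Fg-c|\sqrt q\le\mathcal R$, it follows that $\mathbb E(a^\top\hat g-c)^2=(1+O(1/\Delta))\mathcal R$. ∎

### A.3 Proof of Lemma 1

We use the following standard facts. Let $Z$ be a standard Gaussian $n\times k$ matrix with $k\ge n$.

- Each diagonal entry of $(ZZ^\top)^{-1}$ has law $1/\chi^2_{k-n+1}$. Also $\|1/\chi^2_j\|_{L^p}\le C_p/j$ for $j\ge4p$.
- For $n\ge2$ and $x\ge1$, $\Pr\big[\|Z^\dagger\|\ge x\,\mathrm e\sqrt k/(k-n+1)\big]\le x^{-(k-n+1)}$ (Halko et al., 2011, Proposition A.3).
- For a standard Gaussian matrix $G$ and fixed $A,B$, we have $\mathbb E\|AGB\|\le\|A\|\|B\|_F+\|A\|_F\|B\|$ and $\mathbb E\|AGB\|_F^2=\|A\|_F^2\|B\|_F^2$ (ibid., Proposition 10.1). The $L^p$ norm of any norm of a centered Gaussian vector is at most $C_p$ times its mean.

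Both parts reduce to a simple spectrum by convexity. A convex function on $\{x\in[0,\frac12]^h:\sum_ix_i=\ell\}$ is maximized at a vertex. Every vertex has $\lfloor2\ell\rfloor$ coordinates equal to $\frac12$. If the function is also nonincreasing, setting the remaining coordinates to zero cannot decrease it. We call this operation *rounding*.

**Part (i).** Let $\varphi(K)$ be $\|K^{-1}\|^p$ or $(\operatorname{tr}K^{-1})^p$, with value $+\infty$ at singular $K$. It is convex and nonincreasing on the positive semidefinite cone. Let
$$H=\{i\notin J:s_i>\tfrac12\},\qquad \ell=\lambda+\sum_{i\notin J\cup H}s_i.$$

Replace $\lambda I$ by $\frac\lambda h\sum_{l\le h}z_l'z_l'^\top$, with $h>2\lambda$ fresh Gaussian columns. By Jensen's inequality this cannot decrease $\mathbb E\varphi(K_J)$. Then round all weights that are at most $\frac12$. We obtain
$$\mathbb E\varphi(K_J)\le\mathbb E\varphi(ZSZ^\top).$$
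Here $S$ is diagonal with entries $(s_i)_{i\in H}$ and $\lfloor2\ell\rfloor$ copies of $\frac12$, and $Z$ is standard Gaussian of size $n\times k$ with $k=|H|+\lfloor2\ell\rfloor$.

By (4), $n\le\ell+2+\sum_Hm_i$. Also $1/s_i\le9w_i$ on $H$, and $s_i\le\frac94w_i$ when $s_i\le\frac12$. Hence
$$k-n\ge\ell+\sum_H(1-m_i)-3\ge\Delta-4,\qquad \|S^{-1}\|\le2,\qquad \operatorname{tr}S^{-1}\le9\Delta.$$

Since $v^\top(ZSZ^\top)^{-1}v=\min\{x^\top S^{-1}x:Zx=v\}$, we have $(ZSZ^\top)^{-1}\preceq(Z^\dagger)^\top S^{-1}Z^\dagger$. It remains to bound $S^{-1/2}Z^\dagger$.

Write $Z^\dagger=U\Omega$ with $\Omega=(ZZ^\top)^{-1/2}$. The matrix $U$ has uniformly distributed orthonormal columns and is independent of $\Omega$. The first two facts give $\|\Omega\|_F=O_*(\sqrt{n/\Delta})$ and $\|\Omega\|=O_*(\sqrt k/\Delta)$.

Let $P$ be an independent copy of $(ZZ^\top)^{1/2}$. Then $G=UP$ is standard Gaussian and independent of $\Omega$, and $\mathbb EP=c_0I$ by rotation invariance. A uniformly chosen eigenvalue $Y$ of $ZZ^\top$ has $\mathbb EY=k$ and $\mathbb EY^2=k(k+n+1)\le2k^2$. By Hölder's inequality,
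$$c_0=\mathbb E\sqrt Y\ge(\mathbb EY)^{3/2}(\mathbb EY^2)^{-1/2}\ge\sqrt{k/2}.$$
We have $U=c_0^{-1}\mathbb E[G\mid U,\Omega]$. Jensen's inequality and the third fact, applied given $\Omega$, yield
$$\|S^{-1/2}Z^\dagger\|=O_*\Big(\frac{\sqrt{n/\Delta}+\sqrt\Delta\cdot\sqrt k/\Delta}{\sqrt k}\Big)=O_*(\Delta^{-1/2}),\qquad \|S^{-1/2}Z^\dagger\|_F=O_*\Big(\frac{\sqrt\Delta\sqrt{n/\Delta}}{\sqrt k}\Big)=O_*(1).$$
This proves (i) and the invertibility of $K_J$.

**Part (ii).** We now round the reciprocals of the large eigenvalues. Let $H=\{i\notin J:s_i\ge2\}$, let $H'$ consist of the other indices outside $J$, and put $r_i=1/s_i$ on $H$. Then $\lambda_{\min}(T_J)$ is the infimum of
$$\sum_Hr_ix_i^2+\sum_{H'}x_i^2+\|y\|^2$$
over all $(x,y,v)$ satisfying
$$\sum_Hx_iz_i+\sum_{H'}\sqrt{s_i}\,x_iz_i+\sqrt\lambda\,y=\Gamma_Jv,\qquad\|v\|=1.$$
This infimum is concave and nondecreasing in $r$. So $\mathbb E\lambda_{\min}(T_J)^{-p}$ is convex and nonincreasing in $r$, and it suffices to bound it after rounding $r$.

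Condition on the columns whose rounded $r_i$ is zero, and project the constraint onto their orthogonal complement. By (4) and $r_i\ge1-m_i$, this space has dimension
$$n'\ge n-|H|+2\sum_Hr_i-1\ge\lambda+\sum_{i\notin H}m_i+\sum_H(1-m_i)-1\ge\Delta-1.$$
Here and below, sums of $r_i$ refer to the values before rounding. The other columns project to independent standard Gaussian vectors $z_i'$ in this space.

Let $K'=\lambda I+\sum_is_i'z_i'z_i'^\top$, where $s_i'=2$ on the remaining indices of $H$ and $s_i'=s_i$ on $H'$. We have $r_i\le\frac94w_i$ on $H$ and $s_i\le9w_i$ on $H'$. Therefore
$$\lambda+\sum_is_i'\le\lambda+4\sum_Hr_i+\sum_{H'}s_i\le9\Delta.$$

Let $\Gamma_J'$ be the projection of $\Gamma_J$, and put $b=\Gamma'_Jv$. Take the inner product of the projected constraint with $b$. By Cauchy–Schwarz, the objective is at least $\|b\|^4/(b^\top K'b)$. If $U$ is an orthonormal basis for the range of $\Gamma_J'$, the reciprocal of the infimum is thus at most
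$$\operatorname{tr}\big((\Gamma_J'^\top\Gamma_J')^{-1}\big)\cdot\operatorname{tr}(U^\top K'U).$$
The first factor is $O_*(\Delta^{-1})$ by the inverse $\chi^2$ bound. Since $U$ is independent of $K'$, the second has the law of $|J|\lambda+\sum_is_i'Y_i$ with $Y_i\sim\chi^2_{|J|}$, so it is $O_*(\Delta)$. ∎

### A.4 Proof of Proposition 1(b)

In this proof constants may depend on $L,\nu$. Appending the noise coordinate preserves the quadratic form bound, with a larger constant. The small-ball condition is used only on the range of $M$, which that coordinate does not affect. Applying the quadratic form bound to rank-one matrices shows that $\gamma$ is sub-Gaussian. Note that $\Delta\ge n/2$ and $D\le4\operatorname{tr}M\le n$.

Put $\eta=1-\operatorname{tr}M/n\in[\frac12,1]$ and
$$\Lambda=M^{1/2}\Gamma^\top\Gamma M^{1/2}+n\eta(I-M),\qquad G=M^{1/2}\Lambda^{-1}M^{1/2}.$$
Then $\hat g=G\Gamma^\top\Gamma g$. For $\kappa>0$ this follows from $\alpha=\eta\kappa$, and for $\kappa=0$ it is the least squares formula. By the definition of $G$,
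$$n\eta G-M=-M(\Gamma^\top\Gamma-n\eta I)G.\tag{13}$$
Put $r=g-\hat g$ and $\delta=\hat g-Mg$. Identity (13) and its transpose give
$$\delta=M\big((n\eta)^{-1}\Gamma^\top\Gamma-I\big)r=G(\Gamma^\top\Gamma-n\eta I)(I-M)g.\tag{14}$$

**A priori bounds.** We use two published results.

- For independent isotropic sub-Gaussian rows and fixed $B$, we have $\|\Gamma B\|\le\sqrt n\|B\|+C(\|B\|_F+x\|B\|)$ with probability at least $1-2\mathrm e^{-x^2}$ (Liaw et al., 2017). Hence $\Gamma M^{1/2}=O_*(\sqrt n)$.
- Let $\hat\Sigma$ be the sample covariance of $n>\max\{6k,12\}/\nu$ i.i.d. isotropic vectors in $\mathbb R^k$ satisfying the small-ball condition. Then $\|\lambda_{\min}(\hat\Sigma)^{-1}\|_{L^p}\le C(L,\nu)$ for $1\le p\le\nu n/12$ (Mourtada, 2022, Theorem 4 and Corollary 4).

Split a vector as $v=v_1+v_2$, where $v_1$ is its component in the eigenspaces of $M$ with eigenvalues at least $\frac12$. These have total dimension at most $2\operatorname{tr}M\le\nu n/12$. The two results give, uniformly in $v$,
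$$\|v_1\|\le O_*(n^{-1/2})\|\Gamma M^{1/2}v_1\|\le O_*(n^{-1/2})\|\Gamma M^{1/2}v\|+O_*(1)\|v_2\|.$$
Since $v^\top\Lambda v\ge\|\Gamma M^{1/2}v\|^2+n\|v_2\|^2/4$, we get $\Lambda^{-1}=O_*(1/n)$. Hence
$$G=O_*(n^{-1}),\qquad \operatorname{tr}G=O_*(1),\qquad \|G\|_F=O_*(n^{-1/2}).$$
Moreover $G\Gamma^\top\Gamma G\preceq G$ and $\Gamma(I-M)g=O_*(\tau\sqrt n)$. So (14) shows that $\delta$ and $r$ are $O_*(\tau)$.

Let $\gamma_j^\top$ be row $j$ of $\Gamma$. Define $G_j,r_j,\delta_j$ by deleting this row while keeping $M$ and $n\eta$ fixed. They satisfy the same bounds. Put $\eta_j=(1+\gamma_j^\top G_j\gamma_j)^{-1}$. Sherman–Morrison gives
$$G=G_j-\eta_jG_j\gamma_j\gamma_j^\top G_j,\qquad G\gamma_j=\eta_jG_j\gamma_j,\qquad \gamma_j^\top r=\eta_j\gamma_j^\top r_j,$$
$$\delta-\delta_j=r_j-r=\eta_j(\gamma_j^\top r_j)G_j\gamma_j=O_*(\tau/\sqrt n).\tag{15}$$
The last bound uses $G_j\gamma_j=O_*(n^{-1/2})$.

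**Traces.** Let $\hat\eta=(1+\operatorname{tr}G)^{-1}$. Assumption 1 gives $\eta_j=\hat\eta+O_*(n^{-1/2})$. For deterministic $B$, it also gives
$$\gamma_j^\top G_jBM\gamma_j=\operatorname{tr}(BMG)+O_*(\|BM\|_F/n),$$
while $\operatorname{tr}(BMG)=O_*(\|BM\|_F/\sqrt n)$ by Cauchy–Schwarz. Multiplying (13) by $B$ and taking traces, we obtain
$$n\eta\operatorname{tr}(BG)-\operatorname{tr}(BM)=n(\eta-\hat\eta)\operatorname{tr}(BMG)+O_*(\|BM\|_F).$$
For $B=I$ this rearranges to $(\eta-\hat\eta)(1+\operatorname{tr}((I-M)G))=O_*(n^{-1/2})$. The second factor is at least one. Consequently
$$\eta_j=\eta+O_*(n^{-1/2}),\qquad n\eta\operatorname{tr}(BG)=\operatorname{tr}(BM)+O_*(\|BM\|_F).\tag{16}$$

**Mean.** By (14), $\delta=\frac1n\sum_jM\xi_j$, where $\xi_j=(\eta_j/\eta)(\gamma_j^\top r_j)\gamma_j-r$. Let $\mathbb E_j$ denote expectation over $\gamma_j$. Isotropy gives $\|\mathbb E_j[Y\gamma_j]\|\le(\mathbb E_jY^2)^{1/2}$ for any scalar $Y$. By (15) and (16),
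$$\mathbb E_j\xi_j=\mathbb E_j\big[(\eta_j/\eta-1)(\gamma_j^\top r_j)\gamma_j\big]+\mathbb E_j[r_j-r]=O_*(\tau/\sqrt n).\tag{17}$$
In particular, $\|\mathbb E\delta\|=O(\tau/\sqrt n)$.

**Second moment.** In this step $A$ is any matrix with $\|A\|\le2$, and $D$ may be small. Put $x^2=\mathbb E\|A\delta\|^2$ and $B=MA^\top A$. Then $\operatorname{tr}(BM)=D$ and $\|B\|_F\le2\sqrt D$. By exchangeability and (15),
$$x^2=\mathbb E[\xi_1^\top B\delta]=\mathbb E[\xi_1^\top B\delta_1]+\mathbb E\Big[\frac{\eta_1^2}\eta(\gamma_1^\top r_1)^2\gamma_1^\top BG_1\gamma_1\Big]-\mathbb E\big[\eta_1(\gamma_1^\top r_1)\,r^\top BG_1\gamma_1\big].$$
We estimate the three terms.

- Since $\delta_1$ is independent of $\gamma_1$, (17) and (15) bound the first by $O(\tau x/\sqrt n+\tau^2/n)$.
- Assumption 1 and (16) give $\gamma_1^\top BG_1\gamma_1=D/(n\eta)+O_*(\sqrt D/n)$. Also $\mathbb E(\gamma_1^\top r_1)^2=\mathbb E\|r\|^2+O(\tau^2/\sqrt n)$. Using $D\le n$, the second is $\frac Dn\mathbb E\|r\|^2+O(\tau^2\sqrt D/n)$.
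- Both $r_1^\top BG_1\gamma_1$ and $(r-r_1)^\top BG_1\gamma_1$ are $O_*(\tau/n)$, so the third is $O(\tau^2/n)$.

These estimates first imply $x=O(\tau(1+\sqrt D)/\sqrt n)$, and then
$$\mathbb E\|A\delta\|^2=\frac Dn\,\mathbb E\|r\|^2+O\big(\tau^2(1+\sqrt D)/n\big).\tag{18}$$

Take $A=I$ in (18), so that $D=n-\Delta$, and use $r=(I-M)g-\delta$. This gives
$$\mathbb E\|r\|^2=\tau^2+(1-\Delta/n)\mathbb E\|r\|^2+O(\tau^2/\sqrt n).$$
Hence $\mathbb E\|r\|^2=n\tau^2/\Delta+O(\tau^2/\sqrt n)$. Returning to the given $A$, we conclude that
$$\mathbb E\|A\hat g-c\|^2=\|AMg-c\|^2+\frac{\tau^2D}\Delta+O\Big(\frac{\tau\|AMg-c\|}{\sqrt n}+\frac{\tau^2\sqrt D}n\Big).$$
By the AM–GM inequality, the error is $O(D^{-1/2})$ times the sum of the two main terms. That sum is $(1+O(D^{-1/2}))\mathcal R$, by (2) and $\|AM(I-M)g\|^2\le4\tau^2$. ∎

### A.5 Proof of Proposition 2

By (3), the teacher's coefficient vector $g_w$ has mean $M_w\beta$ and covariance $\chi M_w$. Applying (3) to the student gives
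$$\mathbb E\big[\|g_s-\beta\|^2\mid g_w\big]=\rho_s+\|M_s(g_w-\beta)\|^2+\omega\|(I-M_s)g_w\|^2.$$
Averaging over $g_w$, with $\operatorname{tr}(M_sM_w)=d_{s\wedge w}$, proves the first formula.

For the second, let $\Gamma$ be the student's $N\times d$ design, and let $\Pi$ project onto the range of $\Gamma M_s$. The in-sample error is the orthogonal sum $\Pi\Gamma(g_w-\beta)-(I-\Pi)\Gamma\beta$. Since $\Gamma(I-M_s)$ is independent of $\Gamma M_s$, every fixed $v$ satisfies
$$\mathbb E\|\Pi\Gamma v\|^2=N\|M_sv\|^2+d_s\|(I-M_s)v\|^2.$$
Likewise $\mathbb E\|(I-\Pi)\Gamma\beta\|^2=(N-d_s)\rho_s$. Take $v=g_w-\beta$, average over $g_w$, and divide by $N$. ∎

### A.6 Proof of Corollary 1

Put $\omega=d_s/\Delta_s$, so that $\omega/(1+\omega)=d_s/N$. Definition 1 gives $\|(I-F_s)g\|\le(1+1/\Delta_s)\|(I-M_s)g\|$ for every $g$. By the first display of A.1, whose error involves only $\Delta_s$, the student's risk given $g_w$ is at least
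$$(1-C/\Delta_s)\big(\|F_sg_w-\beta\|^2+\omega\|(I-F_s)g_w\|^2\big).$$
Cauchy–Schwarz gives $\|x\|^2+\omega\|y\|^2\ge\frac\omega{1+\omega}\|x+y\|^2$. So the bracket is at least $(d_s/N)\|g_w-\beta\|^2$. Taking expectations proves the bound.

In the stated example, $g_s$ is the projection of $g_w$ onto an independent uniformly random $N$-dimensional subspace. The risk is therefore multiplied by $N/d$. Since $M_s=(N/d)I$, this equals $d_s/N$. ∎

### A.7 Proof of Corollary 2

Constants here depend on $a,b$. For either model, the approximation error at effective penalty $\kappa$ is
$$\rho(\kappa)=\sum_{k\le m}k^{-1-b}\frac{\kappa^2}{(k^{-b}+\kappa)^2}.$$
It increases with $\kappa$. Splitting the sum at $k=\kappa^{-1/b}$ shows that $\rho(\kappa)\asymp\kappa$ for $m^{-b}\le\kappa\le1$.

**Part (a).** By symmetry it suffices to treat $f_w$. We first show that $\Delta_w\gtrsim n$ for every penalty. For $j\le2n$, the $j$-th largest eigenvalue of $\Sigma_w$ lies in $[j^{-a},(j/2)^{-a}]$. Since $\operatorname{tr}M_w\le n$, the $2n$-th eigenvalue of $M_w$ is at most $\frac12$. Hence $\kappa_w\ge(2n)^{-a}$, and all eigenvalues of $M_w$ with index $j>n/2$ are at most $8^a/(8^a+1)$.

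If $\operatorname{tr}M_w\le3n/4$, then $\Delta_w\ge n/4$. Otherwise those eigenvalues sum to at least $n/4$, and $\Delta_w\ge\operatorname{tr}(M_w(I-M_w))\gtrsim n$.

Proposition 1(a) and (2) now give $\mathbf{ER}(f_w)\gtrsim\rho(\kappa_w)+d_w/n$. Put $\kappa_0=n^{-a/(a+1)}$. If $\kappa_w\ge\kappa_0$, the first term is $\gtrsim\kappa_0$. Otherwise $d_w\ge\lfloor\kappa_0^{-1/a}\rfloor/4\gtrsim n\kappa_0$.

**Part (b).** Write $\alpha=n^{-b/(b+1)}$. Both effective penalties are at least $\alpha$, so $\operatorname{tr}M_w$ and $\operatorname{tr}M_s$ are $O(\alpha^{-1/a})=o(n)$. For large $n$, it follows that $\kappa_w,\kappa_s\le2\alpha$, $\Delta_w\ge n/2$ and $\Delta_s\ge N/2$.

Consequently $\|Q\|\lesssim1/n$ and $\rho_w,\rho_s\lesssim\alpha$. Only the first block contributes to $d_{s\wedge w}$, so $d_{\rm w2s}\lesssim\alpha^{-1/b}+1\lesssim n\alpha$. Finally, $\|M_sM_w\beta-\beta\|\le\sqrt{\rho_s}+\sqrt{\rho_w}$ and $\|\beta\|\lesssim1$. Thus $\mathsf V$ and every term of $\mathsf B$, written with $M$ in place of $F$, are $O(\alpha)$. Theorem 1 completes the proof. ∎
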